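# Where to Warp a Kernel: Optimal Anchors for Local Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel warping imposes an invariance at finitely many points, whereas Haar integration imposes it everywhere. We ask where these points, the *anchors*, should be placed, and how much global invariance $m$ of them can deliver. For Matérn kernels of smoothness $\mu>1$ on $\mathbb R^d$ and every compact connected group of rotations, we determine the answer up to constant factors. Let $s=\mu+d/2$. Anchors at the data or on a grid leave an error of at least order $m^{-(s-1)/d}$, and this is never optimal. Optimal rates are attained on branching trees along a few orbits. If the orbits have dimension $q$, the rate changes at $1/\mu+1/q=1$, the threshold of branched transport. Below the threshold it is $m^{-s/d}$, which no choice of $m$ functionals can improve. We also find the exact exponent above the threshold and the exact logarithmic factor on it. The same results give the optimal rate for recovering a Sobolev function from gradient samples alone.

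## 1 Introduction

Many invariances are most easily stated locally: a predictor should not change when its input moves slightly in certain directions [1]. Such statements are bounded linear functionals on a reproducing kernel Hilbert space (RKHS) [2]. Ma, Ganapathiraman and Zhang [3] absorbed them into the norm to obtain a *warped kernel*, a construction related to [4, 5]. Warping needs only tangent vectors, and it acts only at the observed examples. The Haar kernel [6] is invariant everywhere and has known statistical benefits [7], but it requires an integral over the group.

Recent work obtains global invariance from finitely many group elements. Soleymani et al. [8] impose constraints on the coefficients of a finite spectral expansion. Klintebäck et al. [9] bound the symmetrization error of polynomial models under data augmentation. Both arguments use a finite-dimensional representation of the group, and neither says what pointwise tangent constraints can achieve.

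The closest results on pointwise constraints come from scattered data approximation [10] and the collocation of directional derivatives [11]. They control the residual through the fill distance, which favors evenly spread points and yields at best $m^{-(s-1)/d}$ in our setting. For function values this advice is correct, and random points are optimal up to a logarithm [12]. Derivatives behave differently, as Whitney's function that varies along a connected set of critical points shows [13]. Goldman and Yomdin [14] study the rigidity of a given critical set. We know of no earlier determination of the best rate over all sets of a given size.

Our aim is to close the gap between the warped and Haar kernels with as few anchors as possible. We state the sharp rates for sampled and for optimal anchors in §3. The optimal design is built in §4, and §5 shows that no other set does better. The lower bound combines a Whitney-type extension [15] with the minimum spanning tree of the anchors. All results also cover the flatness prior of [3], which penalizes the whole gradient.

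## 2 Preliminaries

Let $d\ge2$, let $\Omega$ be the closed unit ball of $\mathbb R^d$, and let $\|\cdot\|_\Omega$ be the $L^2(\Omega)$ norm. Balls $B(x,r)$ are closed, $|T|$ is Lebesgue measure, and *dyadic* numbers are $1,\frac12,\frac14,\dots$.

The kernel $k$ is a Matérn kernel of smoothness $\mu$. Its RKHS $\mathcal H$ is $H^s(\mathbb R^d)$ with an equivalent norm, where $s=\mu+d/2$ [16]. We assume $\mu>1$, which is exactly when first derivatives at a point are bounded functionals. Fix an integer $N>s$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $k$ and the invariance.

**Transformation invariance.** Let $G\subseteq SO(d)$ be a nontrivial compact connected group with Haar probability $dg$. Let $A_1,\dots,A_p$ be a basis of its Lie algebra, and put
$$Xf(x)=\big(\langle A_bx,\nabla f(x)\rangle\big)_{b\le p},\qquad Pf(x)=\int_Gf(gx)\,dg,\qquad q=\max_x\dim Gx .$$

**Flatness.** Here $Xf=\nabla f$, $Pf$ is the mean of $f$ over $\Omega$, and $q=d$.

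In both cases $P$ is an orthogonal projection of $L^2(\Omega)$.

### 2.1 Measuring global invariance

For a finite set of anchors $S\subset\Omega$ and a weight $\nu\in(0,\infty]$, the warped space $\mathcal H^\circ$ has norm
$$\|f\|_\circ^2=\|f\|_{\mathcal H}^2+\nu\sum_{a\in S}|Xf(a)|^2 .$$
The value $\nu=\infty$ means that $Xf=0$ on $S$. For finite $\nu$ the kernel is $k^\circ(x,y)=k(x,y)-z(x)^\top(\nu^{-1}I+K_z)^{-1}z(y)$, where $z$ lists the representers of the functionals and $K_z$ is their Gram matrix [3]. We study
$$e(S,\nu)=\sup\{\|f-Pf\|_\Omega:\ \|f\|_\circ\le1\},$$
which is nonincreasing in both $S$ and $\nu$.

**Proposition 1.** *Let $k_G(x,y)=\int_Gk(gx,y)\,dg$ be the Haar kernel. Then $k^\circ-k_G$ is positive semi-definite, and its integral operator on $L^2(\Omega)$ has norm $e(S,\nu)^2$.*

Indeed, $G$ acts unitarily on $\mathcal H$, so $P$ is an orthogonal projection whose range has kernel $k_G$. As $XP=0$, warping preserves the norm on that range and its orthogonality to $\ker P$. Hence $k^\circ-k_G$ is the kernel of $\ker P\cap\mathcal H^\circ$. Its integral operator is $\iota\iota^*$, where the restriction map $\iota$ from this space to $L^2(\Omega)$ has norm $e(S,\nu)$.

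## 3 Sharp Rates for Sampled and Designed Anchors

We begin with the usual choice of anchors. The proof is in Appendix D.

**Theorem 1.** *Let $S$ consist of $m$ i.i.d. points whose density on $\Omega$ is bounded above and away from zero. For every $\delta>0$ there are $c,C>0$ such that, for large $m$ and with probability at least $1-\delta$,*
$$c\,m^{-(s-1)/d}\le e(S,\infty)\le e(S,m^{2\mu})\le C\,m^{-(s-1)/d}.$$
*The lower bound also holds for every set whose pairwise distances are $\gtrsim m^{-1/d}$.*

Our main result lets the anchors be chosen freely. Define
$$\tau=q\Big(\frac1\mu+\frac1q-1\Big),\qquad\beta=\frac{2\mu}{2\mu-1},\qquad
\varepsilon_m=\begin{cases}m^{-s/d}&\tau<0,\\ (m/\log^\beta m)^{-s/d}&\tau=0,\\ m^{-s/(d+\beta\tau)}&\tau>0.\end{cases}$$

**Theorem 2.** *Let $m\ge2$. Every set $S$ of at most $m$ anchors satisfies $e(S,\nu)\gtrsim\varepsilon_m$ for all $\nu$. Some such set satisfies $e(S,\nu)\lesssim\varepsilon_m$ for all $\nu\ge m^{2\mu}$.*

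Table 1 gives examples, and three consequences deserve mention.

First, designed anchors always win by a power of $m$. This is because $\tau\le1/\mu$ gives $\beta\tau\le2/(2\mu-1)<d/(s-1)$.

Second, $m^{-s/d}$ is the best rate for arbitrary functionals (Proposition 2). So tangent vectors are as effective as any other kind of constraint exactly when $1/\mu+1/q<1$. This never holds for a one-parameter group. For the Matérn-$5/2$ kernel it holds whenever $q\ge2$.

Third, $e(S,\infty)$ is the least worst-case error of recovering $f-Pf$ from $Xf|_S$ when $\|f\|_{\mathcal H}\le1$. The minimum-norm interpolant attains it, and no method can distinguish $\pm f$ when $Xf|_S=0$. Thus Theorem 2 with $q=d$ gives the optimal rate for reconstructing a function, up to a constant, from $m$ gradients.

Table 1: Order of the error $e$.

| Invariance | $q$ | $\mu$ | Sampled anchors | Best anchors | Best functionals |
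|---|---|---|---|---|---|
| $SO(2)$ on $\mathbb R^2$ | 1 | 5/2 | $m^{-5/4}$ | $m^{-7/5}$ | $m^{-7/4}$ |
| $SO(3)$ on $\mathbb R^3$ | 2 | 3/2 | $m^{-2/3}$ | $m^{-6/7}$ | $m^{-1}$ |
| $SO(3)$ on $\mathbb R^3$ | 2 | 5/2 | $m^{-1}$ | $m^{-4/3}$ | $m^{-4/3}$ |
| $SO(3)$ on $(\mathbb R^3)^2$ | 3 | 3/2 | $m^{-7/12}$ | $m^{-3/4}\log^{9/8}m$ | $m^{-3/4}$ |
| Flatness on $\mathbb R^2$ | 2 | 3/2 | $m^{-3/4}$ | $m^{-1}$ | $m^{-5/4}$ |

### 3.1 Connection with branched transport

The following heuristic explains the threshold and is not used in any proof. Consider a curve of length $\ell$ in an orbit, with anchors at spacing $\eta$. It costs $\ell/\eta$ anchors and ties the values of $f$ at its ends with squared error $\ell\eta^{2\mu-1}$. If a mass $\varpi$ of the orbit is linked to the rest through this curve, the error in the mean over the orbit carries the weight $\varpi^2$.

The best allocation is then $\eta\propto\varpi^{-1/\mu}$, at a cost proportional to $\ell\varpi^{1/\mu}$. This is the branched transport cost of Gilbert [17] and Xia [18] with exponent $1/\mu$. A $q$-dimensional volume can be irrigated at finite cost exactly when $1/\mu>1-1/q$ [19]. In that case the trunk takes most of the anchors, and below the threshold the leaves do.

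## 4 Placing Anchors on Trees

Fix a small $h=2^{-J}$, and set
$$\ell_j=2^{-j},\qquad\Lambda=\sum_{j=1}^J(\ell_j/h)^\tau,\qquad M(h)=h^{-d}\Lambda^\beta .$$
The sum $\Lambda$ has order $1$, $J$ or $h^{-\tau}$ according as $\tau$ is negative, zero or positive. Hence $M(h)\asymp m$ implies $h^s\asymp\varepsilon_m$.

**Orbits.** We first select orbits that represent $\Omega$ at resolution $h$. Some care is needed because orbits may degenerate.

**Lemma 1.** *There are $O(h^{q-d})$ points $x_i\in\Omega$ and a partition of $\Omega$ into invariant Borel sets $T_i$ such that $T_i$ lies within $2h$ of $Gx_i$. Moreover, the invariant probabilities $\sigma_i$ on $Gx_i$ satisfy, for each fixed $C$,*
$$\sum_i|T_i|\,\sigma_i\big(B(z,C\eta)\big)\lesssim h^{d-q}\eta^q\qquad(z\in\mathbb R^d,\ 0<\eta\le h).\tag{1}$$

By the principal orbit theorem [20, Ch. IV], there is a closed subgroup $\Gamma$ such that $\Theta=G/\Gamma$ has dimension $q$ and every stabilizer contains a conjugate of $\Gamma$. Move each $x_i$ within its orbit so that $\Gamma$ fixes it. Then $\theta x_i$ is defined for $\theta\in\Theta$.

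Give $\Theta$ its invariant probability $d\theta$ and an invariant Riemannian metric of diameter below $1$. Balls of radius $r\le1$ have measure $\asymp r^q$. Every unit tangent vector of $\Theta$ is generated by a Lie algebra element of bounded norm. So the maps $\theta\mapsto\theta x_i$ are uniformly Lipschitz, and
$$|\nabla_\theta f(\theta x_i)|\lesssim|Xf(\theta x_i)|.\tag{2}$$
For flatness, use a single index with $T_1=\Theta=\Omega$, $\theta x_1=\theta$, the uniform probability and a rescaled Euclidean metric. Then (1) and (2) are immediate.

**Trees.** For $0\le j\le J$ let $\Theta_j$ be a maximal $\ell_j$-separated subset of $\Theta$. Thus $\Theta_0$ is one point $\theta_0$. For $j\ge1$, join each point of $\Theta_j$ by a shortest path to a nearest point of $\Theta_{j-1}$, its *parent*. These edges have length at most $2\ell_j$. Starting from the child, mark points along each edge at spacing
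$$\eta_j=h\,\Lambda^{-1/(2\mu-1)}(h/\ell_j)^{q/\mu}\le h .$$
Let $W_j$ be the list of marks of level $j$. Add a last level with $W_{J+1}=\Theta_J$ and, by convention, $\ell_{J+1}=\eta_{J+1}=h$.

**Clusters.** By equivalence of norms, there is $\epsilon_0\in(0,1)$ such that $\max_\Omega|\pi|\le2\sup_Y|\pi|$ for every $\epsilon_0$-dense $Y\subset\Omega$ and every polynomial $\pi$ of degree below $N$. For $y\in\Omega$ and $r\le1$ put
$$B_{y,r}=B((1-r)y,r)\subset\Omega\cap B(y,2r).$$
We say that $S$ *resolves* $(y,r)$ if $S\cap B_{y,r}$ is $\epsilon_0r$-dense in $B_{y,r}$. A bounded number of points suffices for this.

The *tree design* consists of one such cluster resolving $(wx_i,\eta_j)$ for every $i$, $j$ and $w\in W_j$. Its size is at most a constant times
$$h^{-d}+h^{q-d}\sum_{j=1}^J\ell_j^{1-q}/\eta_j=h^{-d}+M(h).\tag{3}$$

**Theorem 3.** *The tree design satisfies $e(S,\nu)\lesssim h^s$ for all $\nu\ge M(h)^{2\mu}$.*

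Lemma 1 and Theorem 3 are proved in Appendix B.

## 5 Optimality over All Anchor Sets

A dimension count gives a first lower bound.

**Proposition 2.** *Warping with any $m$ bounded functionals leaves an error $\gtrsim m^{-s/d}$. This order is attained if differences $f(x)-f(y)$ within an orbit (within $\Omega$, for flatness) are allowed alongside derivatives.*

For $\tau\ge0$ we need a function that varies along orbits although $Xf$ vanishes on an arbitrary set. The next lemma extends prescribed values to a function that is constant near every anchor.

**Lemma 2.** *Let $S\subset\mathbb R^d$ be finite and nonempty, let $u:S\to\mathbb R$, and let $h$ be dyadic. Write $\operatorname{osc}(x,r)$ for the oscillation of $u$ on $S\cap B(x,r)$, and $S^r$ for the $r$-neighborhood of $S$. There is a smooth $v$ with the following properties.*

1. *It is constant near each point of $S$.*
2. *It vanishes outside $S^{2h}$. For $x\in S^{2h}$, $v(x)$ is $\chi(x)$ times a convex combination of the values of $u$ on $S\cap B(x,4h)$, where $0\le\chi\le1$ and $\chi=1$ on $S^h$.*
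3. *If $\phi$ is smooth and $|D^\alpha\phi|\lesssim h^{-|\alpha|}$ for $|\alpha|\le N$, then*
$$\|\phi v\|_{\mathcal H}^2\lesssim h^{-2s}|S^{2h}|\max u^2+\sum_{\text{dyadic }r<h}r^{-2s}\int\operatorname{osc}(x,6r)^2dx .\tag{4}$$

To make (4) small, nearby anchors should receive equal values. A minimum spanning tree tells us at which scales this is possible. Write $x=(x',x'')\in\mathbb R^q\times\mathbb R^{d-q}$.

**Lemma 3.** *Let $S$ have $n$ points. Let $L(t)$ be the total length of the edges of length at most $t$ in a Euclidean minimum spanning tree of $S$.*

1. *If $t_{j+1}\ge2t_j>0$ for all $j$, then $\sum_jL(t_j)/t_j\le2n$.*
2. *$\int\operatorname{diam}(S\cap B(x,6r))^2dx\lesssim r^{d+1}L(12r)$.*
3. *Suppose $\ell$ is dyadic and $L(t)\le\ell^{1-q}/16$. Then there is a $(1/\ell)$-Lipschitz $u:\mathbb R^q\to[0,1]$, supported in $[0,1]^q$, such that $\int u\gtrsim1$ and $u(a')=u(b')$ whenever $a,b\in S$ and $|a-b|\le t$.*

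One such function handles $\tau>0$. For $\tau=0$ we add up order $J$ of them.

**Theorem 4.** *Let $\tau\ge0$ and let $h$ be small and dyadic. Every set of at most $M(h)$ anchors has $e(S,\infty)\gtrsim h^s$.*

The proofs are in Appendix C. Theorem 2 now follows. For the upper bound, apply Theorem 3 with the smallest $h$ such that $CM(h)\le m$, where $C$ is a large constant. For the lower bound, use Proposition 2 if $\tau<0$, and otherwise Theorem 4 with the largest $h$ such that $M(h)\ge m$. Bounded values of $m$ only affect the constants.

**Conclusion.** We found the optimal rate at which a warped Matérn kernel approaches the Haar kernel, and showed that anchoring at the data misses it by a power. The results are asymptotic in $m$ for fixed $d$. The gain in the exponent is at most $1/d$, so it matters most in low dimension. We have not optimized $\nu$ or run experiments. Gaussian kernels and vector fields that are not closed under Lie brackets remain open.

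## Appendix A: Three Standard Estimates

These facts are classical [16, 21], and we recall their proofs. Let
$$E(F;x,r)=\inf_{\deg\pi<N}\ \sup_{B(x,r)}|F-\pi| .$$

**Local sampling.** If $S$ resolves $(y,r)$ and $C\ge2$ is fixed, then
$$\sup_{B(y,Cr)}|F|\lesssim E(F;y,Cr)+\max_{S\cap B(y,2r)}|F| .\tag{5}$$
Indeed, the best approximating polynomial is bounded by the right side on $S\cap B_{y,r}$. Up to constants it is therefore so bounded on $B_{y,r}$, and then on $B(y,Cr)$.

**Summation over scales.** Let $d/2<t<N$ and let $(r_j)$ be a bounded geometric sequence with a fixed ratio other than $1$. Then
$$\sum_jr_j^{-2t}\|E(F;\cdot,r_j)\|_{L^2}^2\lesssim\|F\|_{H^t}^2 .\tag{6}$$
To see this, take a Littlewood–Paley decomposition $F=\sum_{i\ge0}F_i$. Sobolev embedding on cubes of side $2^{-i}$ and Bernstein's inequality give
$$\int\sup_{B(x,r)}|D^\alpha F_i|^2dx\lesssim4^{i|\alpha|}(1+2^ir)^d\|F_i\|_{L^2}^2 .$$
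Approximate $F_i$ by its Taylor polynomial if $2^ir\le1$, and by zero otherwise. This yields
$$r^{-t}\|E(F;\cdot,r)\|_{L^2}\lesssim\sum_i\min\{(2^ir)^{N-t},(2^ir)^{d/2-t}\}\,2^{it}\|F_i\|_{L^2},$$
and Schur's test gives (6).

**Synthesis.** Suppose $\|D^\alpha f_r\|_{L^2}\le r^{-|\alpha|}b_r$ for $|\alpha|\le N$, where $r$ runs over finitely many dyadic numbers. Then
$$\Big\|\sum_rf_r\Big\|_{\mathcal H}^2\lesssim\sum_rr^{-2s}b_r^2 .\tag{7}$$
Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and apply Cauchy–Schwarz to $\sum_r\hat f_r(\xi)$ with weights $r^{-2s}(1+(r\langle\xi\rangle)^{2N})$. The reciprocals of these weights sum to $O(\langle\xi\rangle^{-2s})$, so integrating in $\xi$ gives (7).

From now on, $F$ denotes $Xf$ multiplied by a fixed smooth cutoff equal to $1$ on $\Omega$. Thus $\|F\|_{H^{s-1}}\lesssim\|f\|_{\mathcal H}$, and (6) applies to $F$ with $t=s-1>d/2$.

## Appendix B: Proofs for §4

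**Proof of Lemma 1.** Let $\mathcal N_y=\{A_1y,\dots,A_py\}^\perp$. If $z$ is a point of some orbit nearest to $y$, then $0=\langle A_bz,y\rangle=-\langle z,A_by\rangle$, so $z\in\mathcal N_y$. Call $y$ *regular* if $\dim\mathcal N_y=d-q$. The other points form a proper algebraic set, so regular points are dense.

Choose a maximal family of regular $y_i\in\Omega$ whose orbits are more than $h$ apart. All these orbits meet the $(d-q)$-dimensional ball $\mathcal N_{y_1}\cap\Omega$, so there are $O(h^{q-d})$ of them. By density, every $x\in\Omega$ is within $h$ of some $Gy_i$. Assign $x$ to $T_i$ for the first such $i$. Then
$$T_i\subset GD_i,\qquad D_i=\mathcal N_{y_i}\cap B(y_i,h)\cap\Omega .$$

Enclose $D_i$ in a closed cube of $\mathcal N_{y_i}$ with side $2h$. Bisect it repeatedly, each time keeping a subcube $Q$ that maximizes $|G(Q\cap D_i)|$. This volume is positive at the start and loses at most a factor $2^{d-q}$ per step. The cubes therefore shrink to a point $x_i\in D_i$ with
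$$|G\,B(x_i,\eta)|\gtrsim(\eta/h)^{d-q}|T_i|\qquad(0<\eta\le h).$$
Also, $T_i$ lies within $2h$ of $Gx_i$.

By invariance, $\sigma_i(B(z,C\eta))\le\sigma_i(B(\tilde z,(2C+1)\eta))$ for every $\tilde z\in G\,B(x_i,\eta)$. Integrating in $\tilde z$ gives
$$|G\,B(x_i,\eta)|\,\sigma_i(B(z,C\eta))\lesssim\eta^d .$$
So each term of (1) is $O(h^{d-q}\eta^q)$. A term is nonzero only if $Gy_i$ meets $B(z,(C+1)h)$, and by separation this happens for $O(1)$ indices. ∎

**Proof of Theorem 3.** Let $\|f\|_\circ\le1$. In the group case we replace $f$ by $f-Pf$, so that $Pf=0$.

*Step 1: overlap.* A ball of radius $\eta_j$ in $\Theta$ contains $O(1)$ marks of $W_j$. Indeed, it meets $O(1)$ edges of level $j$ because $\Theta_j$ is separated, and each edge is a shortest path. For $j=J+1$ the marks themselves are separated.

The $\eta_j$-balls about the marks thus have bounded overlap and measure $\asymp\eta_j^q$. Hence the number of marks with $|wx_i-z|\le2\eta_j$ is $\lesssim\eta_j^{-q}\sigma_i(B(z,C\eta_j))$. By (1),
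$$\sum_i|T_i|\;\#\{w\in W_j:|wx_i-z|\le2\eta_j\}\lesssim h^{d-q}\quad\text{for all }z.\tag{8}$$

Apply (5) at each $y=wx_i$, and use
$$E(F;y,C\eta)^2\lesssim\eta^{-d}\int_{B(y,\eta)}E(F;z,(C+1)\eta)^2dz,\qquad\sum_{a\in S}|F(a)|^2\le\frac1\nu .$$
Together with (8), this gives
$$\sum_i|T_i|\sum_{w\in W_j}\sup_{B(wx_i,C\eta_j)}|F|^2\lesssim h^{d-q}\eta_j^{2\mu-2}b_j^2,\tag{9}$$
where
$$b_j^2=\eta_j^{2-2s}\|E(F;\cdot,(C+1)\eta_j)\|_{L^2}^2+\eta_j^{2-2\mu}/\nu .$$
The sequence $\eta_1,\dots,\eta_J$ is geometric with ratio $2^{q/\mu}$, and $1/\eta_j\le M(h)$ by (3). So (6) and $\nu\ge M(h)^{2\mu}$ give $\sum_{j\le J+1}b_j^2\lesssim1$.

*Step 2: chaining.* For functions of $(i,\theta)$ define $\|\Phi\|_*^2=\sum_i|T_i|\int_\Theta\Phi^2\,d\theta$. Given $\theta$, let $\theta_{J+1}=\theta$, let $\theta_J$ be a nearest point of $\Theta_J$, and let $\theta_{j-1}$ be the parent of $\theta_j$ for $j\le J$. Put $\Delta_j=f(\theta_jx_i)-f(\theta_{j-1}x_i)$.

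For $j\le J$, integrate (2) along the edge and apply Cauchy–Schwarz:
$$\Delta_j^2\lesssim\ell_j\eta_j\sum_{w\text{ on the edge}}\ \sup_{B(wx_i,C\eta_j)}|F|^2 .$$
The same holds for $j=J+1$ with the single mark $\theta_J$. Since $\theta$ is within $2\ell_j$ of $\theta_j$, each edge or final mark is used by a set of $\theta$ of measure $O(\ell_j^q)$. Then (9) gives
$$\|\Delta_j\|_*^2\lesssim h^{d-q}\ell_j^{q+1}\eta_j^{2\mu-1}b_j^2 .$$
The right side equals $h^{2s}\Lambda^{-1}(\ell_j/h)^\tau b_j^2$ for $j\le J$, and $h^{2s}b_j^2$ for $j=J+1$. By Cauchy–Schwarz and the definition of $\Lambda$,
$$\|f(\theta x_i)-f(\theta_0x_i)\|_*\le\sum_j\|\Delta_j\|_*\lesssim h^s .$$
The mean is the best approximating constant, so this finishes the flatness case. In the group case it gives $\|f(\theta x_i)\|_*\lesssim h^s$, because $f$ has mean zero on each orbit.

*Step 3: the other orbits.* Let $\omega(x)=\sup_{B(x,2h)}|f-f(x)|$. For $x\in T_i$ choose $\hat x\in Gx_i$ within $2h$ of $x$. Then $|f(gx)|\le|f(g\hat x)|+\omega(gx)$. Squaring and integrating over $g$ and $x$ gives
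$$\|f\|_\Omega\lesssim h^s+\|\omega\|_\Omega .$$

Let $R=Kh\le1$ with $K\ge1$, and let $\pi$ best approximate $f$ on $B(x,2R)$. Equivalence of norms bounds $|\nabla\pi|$ on that ball by a constant times $R^{-1-d/2}\|\pi\|_{L^2(B_{x,R})}$. Consequently
$$\omega(x)\lesssim E(f;x,2R)+K^{-1}R^{-d/2}\|f\|_{L^2(\Omega\cap B(x,2R))}.$$
By (6) and Fubini's theorem, $\|\omega\|_\Omega\lesssim(Kh)^s+K^{-1}\|f\|_\Omega$, with a constant independent of $K$. For a large fixed $K$ the last term can be absorbed, leaving $\|f\|_\Omega\lesssim h^s$. ∎

## Appendix C: Proofs for §5

We first localize. In the group case, take a regular interior point of $\Omega$. Its stabilizer has Haar measure zero. So the point has a neighborhood $U\subset\Omega$ to which the invariant probability of every orbit gives mass at most $1/2$. For flatness, take an open ball $U\subset\Omega$ with $|U|\le|\Omega|/2$.

If $f$ is supported in $U$, Cauchy–Schwarz gives $(Pf)^2\le\frac12P(f^2)$. Hence
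$$\|f-Pf\|_\Omega^2\ge\tfrac12\|f\|_\Omega^2 .\tag{10}$$

**Proof of Proposition 2.** Place $m+1$ disjoint copies of a smooth bump of dyadic radius $r\asymp m^{-1/d}$ in $U$. Some nonzero combination $f$ is annihilated by all $m$ functionals. By (7), $\|f\|_{\mathcal H}\lesssim r^{-s}\|f\|_\Omega$, and (10) gives the lower bound.

For the upper bound, keep only level $J+1$ of the tree design and add the functionals $f(wx_i)-f(\theta_0x_i)$ for $w\in\Theta_J$. This makes $O(h^{-d})$ functionals. If $\nu\ge h^{-2s}$, then $|\sum_{j\le J}\Delta_j|\le h^s$ and $b_{J+1}\lesssim1$. The rest of the proof of Theorem 3 is unchanged. ∎

**Proof of Lemma 2.** For each dyadic $r$ take a smooth partition of unity $(\psi_{r,z})_z$ with bounded overlap, where $\psi_{r,z}\ge0$ is supported in $B(z,r)$. Take also a smooth $0\le\chi_r\le1$ that equals $1$ on $S^r$ and $0$ outside $S^{2r}$. All these functions can be chosen with $D^\alpha$-derivatives $O(r^{-|\alpha|})$. Let $a(z)$ be a point of $S$ nearest to $z$, and define
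$$v_r=\sum_z\psi_{r,z}\,u(a(z)),\qquad v=\chi_hv_h+\sum_{r<h}\chi_r(v_r-v_{2r}).$$

At a point $x\in S^{2r}$, the function $v_r$ uses only anchors within $4r$ of $x$, and $v_{2r}$ only those within $6r$. Subtracting one of these values from both gives
$$|D^\alpha[\phi\chi_r(v_r-v_{2r})](x)|\lesssim r^{-|\alpha|}\operatorname{osc}(x,6r).$$
The same bound holds for $\phi\chi_hv_h$, with $h$ in place of $r$ and $\max|u|$ times the indicator of $S^{2h}$ in place of the oscillation.

Choose a dyadic $r_*<h$ with $12r_*$ below the least distance in $S$. The terms with $r\le r_*$ vanish, so the sum is finite and (7) gives (4). Rearranging,
$$v=\sum_{r_*<r\le h}(\chi_r-\chi_{r/2})v_r+\chi_{r_*}v_{r_*}.$$
The coefficients are nonnegative and add up to $\chi_h$, which proves part 2. Near $a\in S$ we have $v=v_{r_*}=u(a)$, which proves part 1. ∎

**Proof of Lemma 3.** In a minimum spanning tree, every edge on the path from $a$ to $b$ has length at most $|a-b|$. Otherwise an exchange would shorten the tree.

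(1) An edge of length $l$ contributes $\sum_{t_j\ge l}l/t_j\le2$, and there are fewer than $n$ edges.

(2) Let $a,b\in S\cap B(x,6r)$. Their path uses edges of length at most $12r$, and it has length at least $|a-b|$ inside $B(a,|a-b|)\subset B(x,18r)$. So the squared diameter is at most $12r$ times the length of such edges inside $B(x,18r)$. Now integrate in $x$.

(3) Call an edge *short* if its length is at most $t$, and project the short edges to $\mathbb R^q$. Divide $[0,1]^q$ into $\ell^{-q}$ open cubes of side $\ell$. At least half of them contain projected length at most $\ell/8$.

For such a cube with center $c$, let $Y$ be the set of values $|x'-c|<\ell/2$ taken on short edges. Then $|Y|\le\ell/8$. Define
$$u_c(x')=\ell^{-1}\big|\{y\notin Y:\ |x'-c|\le y<\ell/2\}\big| .$$
This function is $(1/\ell)$-Lipschitz, vanishes outside the cube, and is at least $1/8$ where $|x'-c|\le\ell/4$. It is constant along every short edge, because the values of $|x'-c|$ on the edge form an interval whose part below $\ell/2$ lies in $Y$. Take $u=\max_cu_c$. Anchors at distance at most $t$ are joined by short edges, so they receive equal values. ∎

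**Proof of Theorem 4.** Near a regular point the fields $A_bx$ span an involutive distribution of rank $q$. By Frobenius' theorem there are smooth coordinates $(x',x'')$ on part of $U$ in which $X$ differentiates only in $x'$. After scaling, they cover a neighborhood of the box $[-1,2]^q\times[0,1]^{d-q}$. For functions supported in the box, the change of coordinates preserves the $L^2$ and $H^s$ norms up to constants. We work in these coordinates. For flatness they are affine, $x''$ is absent, and $\phi=1$ below.

There are $\gtrsim h^{q-d}$ disjoint tubes $[-1,2]^q\times B(y,h)$ in the box. Choose one with the fewest anchors. Let $S_0$ consist of its anchors and of $O(h^{-q})$ further points of the tube that make $S_0$ $h$-dense in it. Its size $n$ satisfies
$$n\lesssim h^{-q}\Lambda^\beta,\qquad\text{that is,}\qquad n^{2\mu-1}\lesssim h^{-2\mu-q}(h^\tau\Lambda)^{2\mu}.\tag{11}$$

Let $L$ refer to $S_0$. Suppose we have a nonempty set $\mathcal J$ of integers in $[0,J/2]$ and numbers $t_j$ with $L(t_j)\le\ell_j^{1-q}/16$ for $j\in\mathcal J$. Let $u_j$ be given by Lemma 3(3), and put $u=\sum_{j\in\mathcal J}u_j$. Its Lipschitz constant is at most $2h^{-1/2}$.

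Let $v$ be given by Lemma 2 for the values $u(a')$, $a\in S_0$. Let $\phi(x'')$ be a bump at scale $h$ that equals $1$ on $B(y,h/2)$ and is supported in the interior of $B(y,h)$. Then $f=\phi v$ is supported in the tube, and near each of the original anchors it depends only on $x''$. Hence $Xf=0$ on $S$.

On the tube, $|v-u|\le8h^{1/2}$. Since $\int u\gtrsim\#\mathcal J$, it follows that
$$\|f\|_{L^2}^2\gtrsim(\#\mathcal J)^2h^{d-q}.\tag{12}$$

The function $u_j$ is constant on $S_0\cap B(x,6r)$ when $12r\le t_j$. Therefore
$$\operatorname{osc}(x,6r)\le\lambda(r)\operatorname{diam}(S_0\cap B(x,6r)),\qquad\lambda(r)=\sum_{j\in\mathcal J:\ t_j<12r}\ell_j^{-1}.$$
By Lemma 3(2), the sum in (4) is $\lesssim\sum_rr^{2-2\mu}\lambda(r)^2L(12r)/r$. Lemma 3(1) then gives
$$\|f\|_{\mathcal H}^2\lesssim(\#\mathcal J)^2h^{-2\mu-q}+n\sup_r\,r^{2-2\mu}\lambda(r)^2 .\tag{13}$$
We now choose $\mathcal J$ so that the first term dominates.

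*Case $\tau>0$.* Take $\mathcal J=\{0\}$ and $t_0=1/(16n)$, so that $L(t_0)\le1/16$. The second term of (13) is $O(n^{2\mu-1})$. This is $O(h^{-2\mu-q})$ by (11), since $\Lambda\asymp h^{-\tau}$.

*Case $\tau=0$.* Now $q\ge2$, $1/(q-1)=\mu-1$ and $\Lambda=J$. Put $J'=\lfloor J/2\rfloor$ and
$$t_j=\frac{J'\ell_j^{1-q}}{64n}\qquad(1\le j\le J').$$
By Lemma 3(1), at least half of these indices satisfy $L(t_j)\le4nt_j/J'=\ell_j^{1-q}/16$. Let $\mathcal J$ consist of them. Summing a geometric series gives $\lambda(r)\lesssim(nr/J)^{\mu-1}$. The second term of (13) is thus $O(n^{2\mu-1}J^{2-2\mu})$, which is $O(J^2h^{-2\mu-q})$ by (11).

In both cases (12) and (13) give $\|f\|_{L^2}^2\gtrsim h^{d+2\mu}\|f\|_{\mathcal H}^2$. Since $d+2\mu=2s$, (10) completes the proof. ∎

## Appendix D: Proof of Theorem 1

Constants here may depend on the density and on $\delta$. Put $\eta=c_0m^{-1/d}$, with $c_0$ so small that every ball of radius $\eta$ has probability at most $1/(2m)$.

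**Lower bound.** Link anchors at distance at most $\eta$, and let $D_a$ be the diameter of the component of $a$. The expected number of self-avoiding paths with $t$ links from a given anchor is at most $2^{-t}$. So $\Pr(D_a>2t\eta)\le2^{-t}$.

Fix a small dyadic $h$, independent of $m$. By Markov's inequality and union bounds, for large $m$ the following hold with probability at least $1-\delta/2$:
$$\sum_aD_a^2\lesssim m\eta^2,\qquad\max_aD_a\le h,\qquad S\text{ is }h\text{-dense in }\Omega .$$

Fix a $1$-Lipschitz linear function $f_0$ with $f_0\ne Pf_0$. On each component let $u$ be the value of $f_0$ at one of its points, and apply Lemma 2. Then $Xv=0$ on $S$ and $|v-f_0|\le5h$ on $\Omega$. Thus $\|v-Pv\|_\Omega\gtrsim1$ if $h$ is small enough.

We have $\operatorname{osc}(x,6r)=0$ when $12r\le\eta$. In general it is at most $12r+2\max_{a\in S\cap B(x,6r)}D_a$, and it vanishes for $x$ outside a fixed ball. By (4) with $\phi=1$,
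$$\|v\|_{\mathcal H}^2\lesssim1+\sum_{r>\eta/12}r^{-2s}(r^2+r^dm\eta^2)\lesssim\eta^{2-2s}.$$
Hence $e(S,\infty)\gtrsim\eta^{s-1}$.

For a separated set, enlarge it to a maximal $c_1m^{-1/d}$-separated subset of $\Omega$ and take $c_0<c_1$. The same argument applies with $D_a=0$.

**Upper bound.** With probability tending to one, the sample contains a Poisson process whose intensity is $m/2$ times the density. By monotonicity we may replace $S$ by that process. As in [12], we use a local sampling radius.

The probability that $S$ fails to resolve a given $(y,r)$ is at most $Ce^{-c(r/\eta)^d}$. For a suitable dyadic $R\asymp(\log m/m)^{1/d}$, with probability tending to one, every ball of radius $\epsilon_0R/2$ in $\Omega$ meets $S$. On that event $S$ resolves $(y,R)$ for all $y\in\Omega$.

Let $r(y)$ be the least dyadic $r\in[\eta,R]$ such that $(y,r)$ is resolved, or $R$ if there is none. Then $\mathbb E\,r(y)^{2s-2}\lesssim\eta^{2s-2}$, and $r(y)$ depends only on $S\cap B(y,2R)$.

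For dyadic cubes $Q$ of side $R$, consider the variables $R^{-d}\int_{Q\cap\Omega}(r(y)/\eta)^{2s-2}dy$. They have bounded means, are bounded by a power of $\log m$, and split into $O(1)$ families of independent variables. Choose a dyadic $\rho\asymp\eta^{(s-1)/s}$, so that $\rho/R$ exceeds a positive power of $m$. Apply Hoeffding's inequality within each dyadic cube of side $\rho$ and take a union bound. With probability tending to one,
$$\sup_{x\in\Omega}\ \rho^{-d}\int_{\Omega\cap B(x,2N\rho)}r(y)^{2s-2}dy\lesssim\eta^{2s-2}.\tag{14}$$

Now let $\|f\|_\circ\le1$ with $\nu=m^{2\mu}$. By (5) and (6), on $\Omega$,
$$|F(y)|\lesssim r(y)^{s-1}\Psi(y)+\nu^{-1/2},\qquad\Psi(y)^2=\sum_{\text{dyadic }r}r^{2-2s}E(F;y,2r)^2,\qquad\|\Psi\|_{L^2}\lesssim1 .$$
Define the smoothing operator
$$Vf(x)=\sum_{i=1}^N(-1)^{i+1}\binom Ni\frac1{|\Omega|}\int_\Omega f\big(x+i\rho(y-x)\big)\,dy\qquad(x\in\Omega).$$
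It reproduces polynomials of degree below $N$, so $\|f-Vf\|_\Omega\lesssim\rho^s$ by (6).

In the group case $V$ commutes with $G$, and hence with $X$. For flatness, differentiation only inserts the factors $1-i\rho$. In both cases
$$|XVf(x)|\lesssim\rho^{-d}\int_{\Omega\cap B(x,2N\rho)}|F| .$$
Cauchy–Schwarz, (14) and Fubini's theorem give $\|XVf\|_\Omega\lesssim\eta^{s-1}+\nu^{-1/2}$.

Finally, $\|Vf-PVf\|_\Omega\lesssim\|XVf\|_\Omega$. For flatness this is the Poincaré inequality on $\Omega$. For groups it is the Poincaré inequality on $G$, applied to $g\mapsto Vf(gx)$ and integrated in $x$. Since $\mu\ge(s-1)/d$,
$$\|f-Pf\|_\Omega\lesssim\rho^s+\eta^{s-1}+m^{-\mu}\lesssim m^{-(s-1)/d}.\qquad∎$$
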